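\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Iad}{I_{\mathrm{ad}}}
\newcommand{\Ifix}{I_{\mathrm{fix}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newtcolorbox{guiding}{colback=gray!10,colframe=gray!50,arc=4mm,boxrule=0.5pt,
  enhanced,breakable,title=\textbf{Guiding example},coltitle=black}
\allowdisplaybreaks

\title{The gain from adaptive sensor placement in continuous stochastic filtering}
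\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor schedule is a probability measure that distributes a budget of measurement precision over time. Pathiraja, Schillings and Wacker optimise it before any data arrive. We study how much can be gained by choosing it on the fly, for a scalar sensor with values in $[0,1]$, Gaussian noise and total precision $B$. For the expected information gain about a static parameter, or about the whole signal path, the worst-case ratio between the best adaptive and the best fixed schedule lies between $G(B)$ and $6G(B)$. Here the worst case is over all priors and all such sensors, and $G(B)$ is the time average of the expected running maximum of a geometric Brownian motion. It behaves like $1+0.53\sqrt B$ for small $B$ and like $B/4$ for large $B$. The worst-case ratio is exactly $G(B)$ when $B\le 1/25$, and for every $B$ in the limit of weakly informative problems. For the information about the current state of a moving signal the ratio is unbounded at every $B$. We construct time-dependent binary sensors for a scalar Ornstein--Uhlenbeck signal such that every fixed schedule gains arbitrarily little, while a schedule with one adaptive decision gains an amount bounded away from zero.
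\end{abstract}

\tableofcontents

\section{Main idea, prior work, and contributions}

In \cite{PSW25}, sensor placement for stochastic filtering is relaxed to an optimisation over probability measures $\xi$ on the observation window, to be solved by gradient methods. However well this is done, the result is a schedule that is fixed in advance. The authors name adaptive placement as a possible improvement and leave its size open. That size is the subject of this manuscript.

For linear Gaussian systems the posterior covariance does not depend on the data, so adaptivity gains nothing \cite{MPD67}. Recent methods such as \cite{CH26,dMS26} also optimise schedules in advance. For mutual information, \cite{WFW07} gives guarantees for greedy sensor selection, and \cite{KG07} bounds the advantage of sequential Gaussian process designs by the entropy of the unknown kernel parameters. Constant adaptivity gaps are known for submodular objectives with independent items \cite{GNS17}. They do not apply here, because the readings share an unknown parameter.

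The closest quantitative results concern sparse signals under a budget of Gaussian precision \cite{HCN11,ACD13,Cas14,WH15}. They treat detection, support recovery or squared error in that particular model; see \cite{MXJ26} for the related question in linear bandits. We know of no earlier determination of the worst-case ratio of information gains over all priors and all bounded sensors.

Our upper bound comes from running the adaptive schedule on dummy data and averaging the result into a fixed schedule. Comparisons with a dummy run are standard for adaptivity gaps \cite{GNS17}. What makes ours sharp is a weight on each unit of precision that depends on the remaining budget. The right weight turns out to be the price of a lookback option \cite{GSG79}. \textbf{The contributions are:}
\begin{itemize}
\item For the information about a static parameter or a whole path, and sensors with values in $[0,1]$, we determine the worst-case gain from adaptivity within a factor $6$ at every total precision $B$. We determine it exactly for $B\le1/25$, and for every $B$ in the limit of weakly informative problems (Theorems \ref{thm:upper} and \ref{thm:lower}).
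\item We show that for large $B$ an adaptive schedule can collect almost the largest possible information, $B/8$, while all fixed schedules collect a bounded amount (Theorem \ref{thm:lower}).
\item For the Kullback--Leibler filtering utilities of \cite{PSW25}, we show that the worst-case gain is infinite at every $B$. This happens already for a scalar Ornstein--Uhlenbeck signal with a time-dependent binary sensor (Theorem \ref{thm:moving}).
\end{itemize}
We do not know whether the factor $6$ can be removed for $B>1/25$.

\subsection{Setup of guiding example: A sweeping beam}

\begin{guiding}
The unknown $X$ is uniform on $[0,1)$, which we divide into $N$ equal cells. During the time window $[0,1]$ a beam passes once over the cells:
\[
g(x,t)=\mathbf 1\{\lfloor Nx\rfloor=\lfloor Nt\rfloor\}.
\]
The schedule decides how much precision each cell receives. A fixed schedule cannot know where the target is, and it gains about $B/(2N)$ nats at best when $N$ is large.

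An adaptive schedule can stay on a cell while the evidence for it is favourable, and leave as soon as it is not. Sequential scanning is classical in search theory \cite{Pos63,Zig66}, and this is the cumulative sum rule of \cite{LPXG11}. We will see that, as $N\to\infty$, it multiplies the information by $G(B)$, and that no weakly informative problem does better.
\end{guiding}

\subsection{Background on scheduled filtering}

Let $X$ take values in a standard Borel space $\mathcal X$, with prior $q_0$. Let $g:\mathcal X\times[0,T]\to[0,1]$ be measurable. Following \cite{PSW25}, a probability measure $\xi$ on $[0,T]$ produces the data
\begin{equation}\label{eq:model}
\dd Z(t)=g(X,t)\dd\xi(t)+\dd\Delta_\xi(t).
\end{equation}
Here $\Delta_\xi$ is a centred Gaussian process, independent of $X$, with independent increments of variance $\gamma^2\dd\xi$. We call $B=\gamma^{-2}$ the \emph{total precision}. Any bounded scalar sensor can be brought into this form by shifting and rescaling. The logistic growth example of \cite{PSW25} already has it.

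If $X$ is a static parameter, the expected information gain $\E\KL(q_T\|q_0)$ of the final posterior $q_T$ is the mutual information between $X$ and the data. A moving signal is included by letting $X$ be its whole path, with $g(X,t)=g(X(t),t)$. In that case the information about the path must be distinguished from the information about the current state.

\subsection{Structure of the manuscript}

Section \ref{sec:design} defines adaptive schedules and states the results. Section \ref{sec:bound} proves the upper bounds, and section \ref{sec:examples} constructs the examples. Section \ref{sec:conclusion} lists open questions. The appendix contains the facts we need about the running maximum of a geometric Brownian motion.

\subsection{Notation}
\begin{itemize}
\item $I(\cdot\,;\cdot)$ is mutual information in nats, and $X'$ is an independent copy of $X$.
\item $\Phi$ and $\varphi$ are the standard normal distribution function and density.
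\item $g_x=g(x,\cdot)$, and $\langle f_1,f_2\rangle_\xi=B\int f_1f_2\dd\xi$, with norm $\|\cdot\|_\xi$.
\item $v=\sup_t\Var g(X,t)\le1/4$ is the largest prior variance of a reading, and $e_B=e^B-1-B$.
\item For a standard Brownian motion $W$ we set
\begin{equation}\label{eq:G}
M_s^*=\max_{r\le s}e^{W_r-r/2},\qquad w(s)=\E M_s^*,\qquad G(B)=\frac1B\int_0^Bw(s)\dd s.
\end{equation}
\end{itemize}

\section{Adaptive sensor design for stochastic filtering}\label{sec:design}

\subsection{Preamble: Using the budget as a clock}

It is convenient to index the data by the precision $s\in[0,B]$ spent so far. Let $t_s$ be the $s/B$-quantile of $\xi$, and let
\begin{equation}\label{eq:clock}
\dd Y_s=g(X,t_s)\dd s+\dd W_s,\qquad 0\le s\le B.
\end{equation}
Then $Z(t)=\gamma^2Y_{B\xi([0,t])}$ is a version of \eqref{eq:model}. An atom of $\xi$ is an interval on which $t_s$ is constant, and the increment of $Y$ over that interval is a sufficient statistic. So $Y$ and $Z$ carry the same information. In this form, adaptivity just means that $t_s$ may depend on the past.

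\begin{defn}[Adaptive schedule]
An \emph{adaptive schedule} is a nondecreasing, progressively measurable process $(t_s)_{s\le B}$ with values in $[0,T]$, defined on the space of paths $Y\in C[0,B]$. Given $X=x$, the data have the law $P_x$ whose density with respect to Wiener measure is
\[
\exp\Big(\int_0^Bg(x,t_s)\dd Y_s-\frac12\int_0^Bg(x,t_s)^2\dd s\Big).
\]
The schedule is \emph{fixed} if it is deterministic. We write $\Iad$ and $\Ifix$ for the suprema of $I(X;Y)$ over adaptive and over fixed schedules.
\end{defn}

By Girsanov's theorem, $P_x$ is the law of a weak solution of \eqref{eq:clock}. The definition covers densities and atoms, including atoms whose mass is decided while measuring. Independent randomisation cannot increase either supremum, since one can condition on it.

\subsection{Information about a parameter or a path}

\begin{thm}[Upper bounds]\label{thm:upper}
For every prior, every measurable sensor with values in $[0,1]$ and every $B>0$:
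\begin{enumerate}[(a)]
\item $\Iad\le G(B)\,Bv/2$.
\item $\Iad\le G(B)\,(\Ifix+C_B\Ifix^2)$, where $C_B=e_B/\big(4(1-e^{-B/8})^2\big)$.
\item $\Iad\le G(B)\,\Ifix$ if $B\le1/25$ or $\Ifix\ge1/2$.
\item $\Iad\le6\,G(B)\,\Ifix$.
\end{enumerate}
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}[(a)]
\item For the sweeping beam and any fixed $B>0$, as $N\to\infty$,
\[
N\Ifix\to B/2,\qquad N\Iad\to G(B)\,B/2.
\]
\item For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all sufficiently large $B$ there is a problem with finite $\mathcal X$ and a $\{0,1\}$-valued sensor such that
\[
\Ifix\le C_\eta,\qquad \Iad\ge(1-\eta)B/8.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Let $R(B)$ be the supremum of $\Iad/\Ifix$ over all problems with $\Ifix>0$. The two theorems give
\[
G(B)\le R(B)\le6G(B)\quad\text{for all }B,\qquad R(B)=G(B)\quad\text{for }B\le1/25.
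\]
For every $B$, the supremum over problems with $0<\Ifix\le\delta$ tends to $G(B)$ as $\delta\to0$. Theorem \ref{thm:lower}(b) shows that a ratio of order $B$ also occurs when the information is large. No schedule gains more than $B/8$, by \eqref{eq:trivial} below.
\end{rem}

\begin{rem}
Integrating the formula for $w$ in Lemma \ref{lem:max} gives
\[
G(B)=\frac1B\left[\Big(\frac{B^2}4+2B-4\Big)\Phi\Big(\frac{\sqrt B}2\Big)+\Big(\frac B2+2\Big)\sqrt B\,\varphi\Big(\frac{\sqrt B}2\Big)+2\right].
\]
The same lemma gives $1+B/4\le G(B)\le2+B/4$, and $G(B)=1+\frac23\sqrt{2B/\pi}+O(B)$ as $B\to0$. For example, $G(1/25)\approx1.11$, $G(1)\approx1.67$ and $G(10)\approx4.32$.
\end{rem}

\begin{rem}
The proof of Theorem \ref{thm:upper} never uses that $t_s$ is nondecreasing. It therefore also covers spatial placement, where locations may be visited in any order and revisited. All our examples respect the order of time.
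\end{rem}

\subsection{Information about the current state}

Now let the signal be the stationary Ornstein--Uhlenbeck process
\begin{equation}\label{eq:OU}
\dd X(t)=-X(t)\dd t+\sqrt2\dd\widetilde W_t,\qquad X(0)\sim q_0=\mathcal N(0,1),
\end{equation}
and let $q_t$ be the filtering distribution at time $t$. By stationarity, $\E\KL(q_t\|q_0)$ is the mutual information between $X(t)$ and the data collected up to time $t$. Define
\begin{equation}\label{eq:rho}
\rho(B,T)=\Big(2\Phi\big(\sqrt{B/(4\pi)}\big)-1\Big)\Big(2\Phi\big(\sqrt{B/8}\big)-1\Big)\,\frac2\pi\arcsin(e^{-T})>0.
\end{equation}

\begin{thm}[Unbounded gain]\label{thm:moving}
Let $B,B'>0$ and $0<\eps<T$. There is a measurable sensor $g:\R\times[0,T]\to\{0,1\}$ for the signal \eqref{eq:OU} such that:
\begin{enumerate}[(a)]
\item Every fixed schedule with total precision $B'$ has $\E\KL(q_t\|q_0)\le\eps$ for all $t\in[\eps,T]$.
\item Some schedule with total precision $B$ and a single adaptive decision has $\E\KL(q_t\|q_0)\ge\rho(B,T)^2/4$ for all $t\in[\eps,T]$.
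\end{enumerate}
\end{thm}

\begin{rem}
The utility proposed in \cite[section 2.3]{PSW25} is, up to sign, $\alpha\KL(q_T\|q_0)+\int_0^T\KL(q_t\|q_0)\dd t$ with $\alpha>0$. Its expectation is at most $(\alpha+T+B'/8)\eps$ for the fixed schedules in the theorem, and at least $(\alpha+T-\eps)\rho^2/4$ for the adaptive one. So no method that outputs a fixed schedule can guarantee a positive fraction of the adaptive optimum over all bounded sensors. This remains true if its budget is multiplied by any constant.
\end{rem}

\section{Bounding the gain from adaptivity}\label{sec:bound}

\subsection{Dummy data}

Fix an adaptive schedule and a measurable \emph{centre} $m:[0,T]\to[0,1]$. Let $P_m$ be the law of the data when $g(x,\cdot)$ is replaced by $m$, and let $\E_m$ be its expectation. Under $P_m$ the schedule reacts to data that have nothing to do with $X$. Set
\[
h^x_s=g(x,t_s)-m(t_s)\in[-1,1].
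\]
The likelihood ratio $L^x_s$ of $P_x$ with respect to $P_m$, up to time $s$, solves $\dd L^x=L^xh^x\dd W$ with $L^x_0=1$. Here $W_s=Y_s-\int_0^sm(t_r)\dd r$ is a $P_m$-Brownian motion.

Write $\bar P=\int P_x\,q_0(\dd x)$ and $\bar L=\int L^x_B\,q_0(\dd x)$. We use the following standard relations:
\begin{align}
I(X;Y)&=\int\KL(P_x\|P_m)\,q_0(\dd x)-\KL(\bar P\|P_m),\label{eq:golden}\\
\KL(P_x\|P_m)&=\frac12\E_m\int_0^B(h^x_s)^2L^x_s\dd s\le\frac B2,\label{eq:KL}\\
0\le\KL(\bar P\|P_m)&\le\E_m(\bar L-1)^2.\label{eq:chi}
\end{align}
The first follows by splitting the log-likelihood ratio, the second from Girsanov's theorem, and the third from $\log z\le z-1$. For a fixed schedule $\xi$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
\KL(P_x\|P_m)=\tfrac12\|g_x-m\|_\xi^2,\quad
\E_mL^x_BL^{x'}_B=e^{\langle g_x-m,\,g_{x'}-m\rangle_\xi},\quad
\E_m\sqrt{L^x_BL^{x'}_B}=e^{-\|g_x-g_{x'}\|_\xi^2/8}.
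\end{equation}
The choices $m=1/2$ and $m(t)=\E g(X,t)$ show, respectively, that
\begin{equation}\label{eq:trivial}
\Iad\le B/8,\qquad\Ifix\le Bv/2.
\end{equation}

\subsection{A sharp martingale inequality}

Adaptivity enters \eqref{eq:KL} through the factor $L^x_s$: the schedule can direct its precision to the values of $x$ that have become likely. The next lemma replaces this random factor by a deterministic one.

\begin{lem}\label{lem:key}
Let $h$ be progressively measurable with $|h|\le1$, and let $\dd L=Lh\dd W$ with $L_0=1$. Then, for every $a\in(0,1]$,
\begin{equation}\label{eq:key}
\E\int_0^Bh_s^2L_s\dd s\le\E\int_0^B\Big[h_s^2\,w\big(a^2(B-s)\big)+(h_s^2-a^2)^+(L_s-1)^+\Big]\dd s.
\end{equation}
\end{lem}

\begin{rem}
The main case is $a=1$, where the last term vanishes. Smaller values of $a$ are needed only for the exact result at $B\le1/25$.
\end{rem}

\begin{proof}
For $b\ge0$ and $L>0$ define
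\[
u(b,L)=\int_0^b\E(L-M_r^*)^+\dd r.
\]
Since $M_r^*\ge1$, this function vanishes when $L\le1$. It also vanishes when $b=0$. Its first derivatives
\[
u_b=\E(L-M_b^*)^+\in[0,(L-1)^+],\qquad u_L=\int_0^b\P(M_r^*\le L)\dd r\in[0,b]
\]
are continuous. For $L>1$, Lemma \ref{lem:max}(a) gives
\[
\tfrac12L^2u_{LL}=\E(M_b^*-L)^+=u_b+w(b)-L.
\]
For $L<1$ we have $u_{LL}=u_b=0$ and $w(b)\ge1>L$. Thus
\begin{equation}\label{eq:HJB}
\tfrac12L^2u_{LL}\le u_b+w(b)-L\qquad(L\ne1).
\end{equation}

It\^o's formula applies to $u(a^2(B-s),L_s)$. Indeed, $u_{LL}$ is bounded for $b\le B$ and continuous off $L=1$. Also $\int_0^Bh_s^2\mathbf 1\{L_s=1\}\dd s=0$ by the occupation time formula. So we may mollify in $L$ and pass to the limit. The stochastic integral has mean zero, since $u_L$ is bounded and $\E L_s^2\le e^s$.

The process $u(a^2(B-s),L_s)$ is zero at $s=0$ and at $s=B$. Writing $b=a^2(B-s)$ and using \eqref{eq:HJB}, we get
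\[
0=\E\int_0^B\big[-a^2u_b+\tfrac12h_s^2L_s^2u_{LL}\big]\dd s
\le\E\int_0^B\big[(h_s^2-a^2)u_b+h_s^2(w(b)-L_s)\big]\dd s.
\]
Now use $0\le u_b\le(L_s-1)^+$.
\end{proof}

\begin{lem}\label{lem:average}
For every adaptive schedule and every centre $m$ there is a probability measure $\bar\xi$ on $[0,T]$ such that, for all $x$,
\[
\KL(P_x\|P_m)\le\tfrac12G(B)\,\|g_x-m\|_{\bar\xi}^2.
\]
\end{lem}

\begin{proof}
For Borel sets $A$, define
\[
\bar\xi(A)=\frac1{B\,G(B)}\,\E_m\int_0^Bw(B-s)\,\mathbf 1\{t_s\in A\}\dd s.
\]
By \eqref{eq:G} this is a probability measure, and it does not depend on $x$. Apply \eqref{eq:KL} and Lemma \ref{lem:key} with $a=1$.
\end{proof}

\subsection{What fixed schedules achieve}

We need two lower bounds for fixed schedules. The first concerns a single reading.

\begin{lem}\label{lem:single}
The schedule $\delta_t$ gains at least $Bv_t/2-e_Bv_t^2$, where $v_t=\Var g(X,t)$. Consequently,
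\begin{equation}\label{eq:single}
Bv/2\le\Ifix+e_Bv^2.
\end{equation}
\end{lem}

\begin{proof}
Take $m(t)=\E g(X,t)$, and write $h=g(X,t)-m(t)$ and $h'=g(X',t)-m(t)$. Then $\E hh'=0$ and $|hh'|\le1$. By \eqref{eq:gauss},
\[
\E_m(\bar L-1)^2=\E e^{Bhh'}-1\le e_B\,\E(hh')^2=e_Bv_t^2.
\]
The claim follows from \eqref{eq:golden} and \eqref{eq:chi}.
\end{proof}

Lemma \ref{lem:single} is of no use when $v$ is large and the best single reading saturates. The second bound handles this. Its first part is a standard Bhattacharyya bound, compare \cite{KT17}. The point of the second part is that one centre, the median, works for all schedules at once. This matters because $\bar\xi$ in Lemma \ref{lem:average} depends on the centre. Let $\psi(d)=1-e^{-d/8}$.

\begin{lem}\label{lem:median}
For every fixed schedule $\xi$,
\begin{equation}\label{eq:bhatt}
I(X;Y)\ge\E\,\psi\big(\|g_X-g_{X'}\|_\xi^2\big).
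\end{equation}
If $m(t)$ is the smallest median of $g(X,t)$ and $p=\E\,\psi(\|g_X-m\|_\xi^2)$, then
\begin{equation}\label{eq:median}
I(X;Y)\ge\max\{p-p^2,\ p/2\}.
\end{equation}
\end{lem}

\begin{proof}
Relative entropy dominates squared Hellinger distance, and in a Hilbert space the mean minimises the mean squared distance. Hence, with norms in $L^2(P_m)$,
\[
I(X;Y)\ge\E\Big\|\sqrt{L_B^X}-\sqrt{\bar L}\Big\|^2\ge\frac12\E\Big\|\sqrt{L_B^X}-\sqrt{L_B^{X'}}\Big\|^2.
\]
By \eqref{eq:gauss} this is \eqref{eq:bhatt}.

Write $f=g_X-m$ and $f'=g_{X'}-m$, with $d=\|f\|_\xi^2$ and $d'=\|f'\|_\xi^2$. Let $O=\{t:f(t)f'(t)\le0\}$. On $O$ we have $(f-f')^2\ge f^2+f'^2$. Define $\beta,\beta'\in[0,1]$ by
\[
\|f\mathbf 1_O\|_\xi^2=\beta d,\qquad\|f'\mathbf 1_O\|_\xi^2=\beta'd',
\]
with $\beta=1$ if $d=0$, and likewise for $\beta'$. Then $\|g_X-g_{X'}\|_\xi^2\ge\beta d+\beta'd'$.

Since $m(t)$ is a median, $\P(t\in O\mid X)\ge1/2$ for every $t$. Therefore $\E[\beta\mid X]\ge1/2$, and by symmetry $\E[\beta'\mid X']\ge1/2$. Convexity of the exponential gives $e^{-\beta d/8}\le1-\beta\psi(d)$, so
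\[
\psi\big(\|g_X-g_{X'}\|_\xi^2\big)\ge1-\big(1-\beta\psi(d)\big)\big(1-\beta'\psi(d')\big).
\]
The right side is at least $\beta\psi(d)$, whose mean is at least $p/2$. It is also at least $\beta\psi(d)+\beta'\psi(d')-\psi(d)\psi(d')$, whose mean is at least $p-p^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix an adaptive schedule, and write $I=I(X;Y)$ and $G=G(B)$. By \eqref{eq:golden} and \eqref{eq:chi}, $I\le\int\KL(P_x\|P_m)\,q_0(\dd x)$ for every centre $m$.

\paragraph{Part (a).} Take $m(t)=\E g(X,t)$ in Lemma \ref{lem:average}. Then $\E\|g_X-m\|_{\bar\xi}^2\le Bv$.

\paragraph{Part (b).} By concavity, $\psi(Bz)\ge z\,\psi(B)$ for $z\in[0,1]$. Applying \eqref{eq:bhatt} to the schedules $\delta_t$ gives $\Ifix\ge2v\,\psi(B)$. Insert this into the last term of \eqref{eq:single} to get $Bv/2\le\Ifix+C_B\Ifix^2$, and use (a).

\paragraph{Part (c).} Since $G\ge B/4$, the first bound in \eqref{eq:trivial} gives
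\begin{equation}\label{eq:half}
I\le G/2.
\end{equation}
This settles the case $\Ifix\ge1/2$.

Now let $B\le1/25$. We recover the term $e_Bv^2$ lost in \eqref{eq:single} by observing that a reading with large variance stays closer to its mean. Take $m(t)=\E g(X,t)$ and $a=1-v$. Let $V_s$ be the prior variance of the reading in use, that is, $V_s=\int(h_s^x)^2q_0(\dd x)\le v$.

A variable in $[0,1]$ with mean $m$ has variance at most $\min\{m,1-m\}$. Hence $|h^x_s|\le1-V_s$. It follows that
\[
\big((h_s^x)^2-a^2\big)^+\le(h_s^x)^2\Big(1-\frac{(1-v)^2}{(1-V_s)^2}\Big)\le3(h_s^x)^2(v-V_s),
\]
where we used $1-z^2\le2(1-z)$ and $V_s\le1/4$.

Set $Q_s=\int(h_s^x)^2(L_s^x-1)^+q_0(\dd x)$. Integrate \eqref{eq:key} over $x$ and use $w\ge1$:
\[
2I\le v\int_0^Bw(a^2s)\dd s+\E_m\int_0^B(v-V_s)(3Q_s-1)\dd s.
\]
For the second term, note that $3Q_s-1\le\frac94Q_s^2$. By the Cauchy--Schwarz inequality,
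\[
\E_mQ_s^2\le v\int\E_m(L_s^x-1)^2q_0(\dd x)\le v(e^s-1).
\]
So the second term is at most $\frac94v^2e_B$.

For the first term, Lemma \ref{lem:max}(b) gives $w'(r)\ge\varphi(\sqrt B/2)/\sqrt r$ for $r\le B$. Hence $w(s)-w(a^2s)\ge2\varphi(\sqrt B/2)\,v\sqrt s$. Together these give
\[
2I\le GBv+v^2\Big[\tfrac94e_B-\tfrac43\varphi(\sqrt B/2)B^{3/2}\Big].
\]
By \eqref{eq:single},
\[
2I\le2G\,\Ifix+v^2\Big[\big(2G+\tfrac94\big)e_B-\tfrac43\varphi(\sqrt B/2)B^{3/2}\Big].
\]
For $B\le1/25$ we have $G\le w(B)\le1+\sqrt{2B/\pi}+B/2\le1.18$. Also $e_B\le0.51B^2\le0.102B^{3/2}$ and $\varphi(\sqrt B/2)\ge0.39$. The last bracket is therefore at most $(0.48-0.52)B^{3/2}<0$.

\paragraph{Part (d).} Let $m$ be the median centre. Take $\bar\xi$ from Lemma \ref{lem:average}, and put $d(x)=\|g_x-m\|_{\bar\xi}^2$. By that lemma, \eqref{eq:KL} and $B\le4G$,
\[
\KL(P_x\|P_m)\le\frac G2\min\{d(x),4\}\le\frac{2G}{\psi(4)}\,\psi(d(x))\le5.1\,G\,\psi(d(x)).
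\]
Thus $I\le5.1\,Gp$, where $p=\E\psi(d(X))$. Now apply \eqref{eq:median} to the fixed schedule $\bar\xi$.

If $p\le0.1$, then $\Ifix\ge0.9p$, and so $I\le(5.1/0.9)\,G\,\Ifix$. If $p>0.1$, then $\Ifix\ge0.09$, and \eqref{eq:half} gives $I\le(0.5/0.09)\,G\,\Ifix$. Both constants are below $6$. \qed

\section{Examples}\label{sec:examples}

\subsection{Guiding example: The sweeping beam is extremal}

\begin{guiding}
\emph{Proof of Theorem \ref{thm:lower}(a).} Here $v=(N-1)/N^2$. So $N\Ifix\to B/2$ by \eqref{eq:trivial} and \eqref{eq:single}. Theorem \ref{thm:upper}(a) gives $N\Iad\le G(B)B/2$, and it remains to find a schedule that matches this.

Number the cells $0,\dots,N-1$. Put $S_s=Y_s-s/2$ and $\underline S_s=\min_{r\le s}S_r$, and define
\[
k_s=\min\big\{\lfloor-\sqrt N\,\underline S_s\rfloor,\ N-1\big\},\qquad t_s=k_s/N.
\]
This schedule is nondecreasing. It leaves a cell when the log-likelihood ratio of that cell first reaches $-1/\sqrt N$.

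Take the centre $m=0$, so that $Y$ is a Brownian motion under $P_m$. The schedule enters cell $k$ when $S=-k/\sqrt N$. The likelihood ratio of the cell currently observed is therefore
\[
\ell_s=\exp\big(S_s+k_s/\sqrt N\big)\le\exp(S_s-\underline S_s).
\]
It converges to this upper bound as $N\to\infty$. By time reversal, the upper bound has the law of $M_s^*$.

Only one cell, of prior mass $1/N$, is observed at a time. Hence
\[
\int(h^x_s)^2L^x_s\,q_0(\dd x)=\frac{\ell_s}N,\qquad\bar L-1=\frac1N\int_0^B\ell_s\dd Y_s.
\]
Relations \eqref{eq:golden}--\eqref{eq:chi} and the It\^o isometry now give
\[
N\,I(X;Y)\ge\frac12\int_0^B\E_m\ell_s\dd s-\frac1N\int_0^B\E(M_s^*)^2\dd s.
\]
By dominated convergence, the right side tends to $\frac12\int_0^Bw(s)\dd s=G(B)B/2$. \qed
\end{guiding}

\subsection{An example with large information gain}

We now hide further information inside the target cell. A fixed schedule rarely looks at it, while an adaptive schedule first finds the cell and then reads its contents.

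\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $\alpha=\eta/6$, $D=\log(1/\alpha)$ and $N=\lfloor\alpha^2B/D\rfloor$, with $B$ so large that $N\ge1$. Let $X=(K,\omega)$ be uniform on $\{1,\dots,N\}\times\{0,1\}^n$, where $n$ is chosen below.

Divide $[0,T]$ into consecutive slots. The first slots offer the readings $\mathbf 1\{K=k\}$ for $k=1,\dots,N$. The next ones offer $\omega_j\mathbf 1\{K=k\}$, in lexicographic order of $(k,j)$. In the last slot $g=0$. Then $v\le1/N$, so
\[
\Ifix\le B/(2N)\le D/\alpha^2=:C_\eta.
\]

The adaptive schedule first tests the cells in order. In each cell it follows the increment $S$ of $Y_s-s/2$ since entering the cell. It moves on if $S$ reaches $-D$, and it accepts the cell if $S$ reaches $D+\log N$. If it accepts a cell $k$ before spending precision $\alpha B$, it then spends $(1-\alpha)B/n$ on each reading $\omega_j\mathbf 1\{K=k\}$. All unused precision goes to the last slot.

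In a wrong cell, $S$ has drift $-1/2$ and $e^S$ is a martingale. By optional stopping, such a cell is accepted with probability at most $\alpha/N$, and its test uses expected precision at most $2D$. In the correct cell, $S$ has drift $1/2$ and $e^{-S}$ is a martingale. It is rejected with probability at most $\alpha$, and its test uses expected precision at most $2(D+\log N)$.

By a union bound and Markov's inequality, the correct cell is accepted in time with probability at least
\[
1-2\alpha-\frac{2DN+2D+2\log N}{\alpha B}\ge1-4\alpha-o(1)\qquad(B\to\infty).
\]
Given $K$, the testing phase is independent of $\omega$. When it succeeds, the $n$ bits are observed independently, each with precision $b=(1-\alpha)B/n$. By Lemma \ref{lem:single} they yield at least $n(b/8-e_b/16)$ nats, which tends to $(1-\alpha)B/8$ as $n\to\infty$. Taking $B$ large and then $n$ large, we get
\[
I(X;Y)\ge I(\omega;Y\mid K)\ge(1-6\alpha)B/8.\qedhere
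\]
\end{proof}

\subsection{Ornstein--Uhlenbeck example}

The sign of $X(0)$ is remembered by the signal, while its fine digits are soon forgotten. We use those digits as a key that masks the sign. The sensor first offers the bits of the key, and then the sign masked by a majority vote of those bits, for every possible pattern of votes. Very noisy estimates of all the bits suffice to choose a pattern whose vote is predictable. This way of combining weak guesses is borrowed from the boosting attack in adaptive data analysis \cite{BH15}. The main work is to show that no fixed schedule can remove the mask.

\begin{proof}[Proof of Theorem \ref{thm:moving}]
\emph{Step 1: The sensor.} We will choose an odd integer $n$, then an integer $l$, and then $\delta\in(0,\eps)$.

For $x\in\R$, let $\theta(x)=\sign x$, with $\theta(0)=1$. For $i=1,\dots,n$, let $\kappa_i(x)\in\{\pm1\}$ encode the $(l+i)$-th binary digit of $2\Phi(|x|)-1$. Call $(\theta(x),\kappa(x))$ the \emph{code} of $x$. The code $(\Theta,K)$ of $X(0)$ is uniform on $\{\pm1\}\times\{\pm1\}^n$. For $y,k\in\{\pm1\}^n$, let $f_y(k)=\sign\sum_iy_ik_i$.

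Divide $[0,\delta)$ into $n+2^n$ consecutive slots, which offer the readings
\[
\tfrac12\big(1+\kappa_i(x)\big)\quad(i=1,\dots,n),\qquad\text{followed by}\qquad
\tfrac12\big(1+\theta(x)f_y(\kappa(x))\big)\quad(y\in\{\pm1\}^n).
\]
From time $\delta$ on, let $g=0$. Then, for the schedules considered below, the data after time $\delta$ carry no information. By the Markov property, $\E\KL(q_t\|q_0)=I(X(t);Y)$ is nonincreasing for $t\ge\delta$. It suffices to prove (a) at $t=\eps$ and (b) at $t=T$.

Let $\beta$ be the probability that the code of $X(t)$ is not constant on $[0,\delta]$. The code is locally constant outside a finite set, so $\beta\to0$ as $\delta\to0$, for fixed $n$ and $l$. The \emph{frozen model} is obtained by evaluating the sensor at $X(0)$ instead of $X(t)$. Driven by the same noise, the true and frozen models produce the same data with probability at least $1-\beta$.

\medskip
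\emph{Step 2: Fixed schedules do not learn the sign.} Take any fixed schedule $\xi$ with total precision $B'$, and put $b=B'/4$. Let $a_i$ and $b_y$ be $b$ times the masses that $\xi$ gives to the corresponding slots. Then $\sum_ia_i+\sum_yb_y\le b$.

Use the centre $m=\frac12\mathbf 1_{[0,\delta)}$. Let $p_\pm$ be the densities, with respect to $P_m$, of the frozen data given $\Theta=\pm1$. With $K'$ an independent copy of $K$, set
\[
Q_1=\sum_ia_iK_iK_i',\qquad Q_2=\sum_yb_yf_y(K)f_y(K').
\]
By \eqref{eq:gauss},
\begin{equation}\label{eq:second}
\E_m(p_+-p_-)^2=2\E e^{Q_1+Q_2}-2\E e^{Q_1-Q_2}=4\,\E\big[e^{Q_1}\sinh Q_2\big].
\end{equation}
For $A\subset\{1,\dots,n\}$ write $K_A=\prod_{i\in A}K_i$. Then
\[
e^{Q_1}=\sum_Ac_AK_AK'_A,\qquad c_A=\prod_{i\in A}\sinh a_i\prod_{i\notin A}\cosh a_i\ge0,\qquad\sum_Ac_A\le e^b.
\]
The power series of $\sinh Q_2$ is a nonnegative combination of terms $F(K)F(K')$, where $F$ is a product of an odd number $j$ of the functions $f_y$. The terms with a given $j$ have total weight at most $b^j/j!$. By independence,
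\[
\E\big[K_AK_A'F(K)F(K')\big]=\big(\E[K_AF(K)]\big)^2.
\]

If $A$ is empty, this vanishes, because $F$ is an odd function. Otherwise pick $i\in A$. Then $|\E[K_AF(K)]|$ is at most the probability that flipping $K_i$ changes $F(K)$. For a single $f_y$, that probability is $2^{-(n-1)}\binom{n-1}{(n-1)/2}\le n^{-1/2}$. For $F$ it is therefore at most $j\,n^{-1/2}$. So \eqref{eq:second} is at most
\[
\frac{4e^b}n\sum_{j\ge1}\frac{j^2b^j}{j!}=\frac{4b(1+b)e^{2b}}n.
\]

The two frozen laws are thus within total variation distance $e^b\sqrt{b(1+b)/n}$. Passing to the true model adds at most $2\beta$. The information about a fair bit is at most $\log2$ times the total variation distance between the two conditional laws, since their common part carries none. Hence
\begin{equation}\label{eq:sign}
I(\Theta;Y)\le e^b\sqrt{b(1+b)/n}+2\beta.
\end{equation}

\medskip
\emph{Step 3: Everything else is forgotten.} By the chain rule,
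\begin{equation}\label{eq:chain}
I(X(\eps);Y)\le I(\Theta;Y)+I(X(\eps);K\mid\Theta)+I(X(\eps);Y\mid\Theta,K).
\end{equation}
The last term is at most the information about the whole path, given $(\Theta,K)$. Apply \eqref{eq:golden} and \eqref{eq:gauss} conditionally, with the frozen sensor as the centre. This bounds the last term by $B'\beta/2$.

The middle term does not involve the schedule. Given $(X(\eps),\Theta)$, the variable $2\Phi(|X(0)|)-1$ has a Lebesgue density. For any such variable, the binary digits in positions $l+1,\dots,l+n$ become uniformly distributed as $l\to\infty$. This is clear for densities that are dyadic step functions, and these are dense in $L^1$. By bounded convergence, the conditional entropy of $K$ tends to $n\log2$. So $I(X(\eps);K\mid\Theta)\to0$ as $l\to\infty$.

Choose $n$ large, then $l$ large, then $\delta$ small. By \eqref{eq:sign} and \eqref{eq:chain}, we get $I(X(\eps);Y)\le\eps$ for all fixed schedules simultaneously. This proves (a).

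\medskip
\emph{Step 4: One decision suffices.} Spend precision $B/(2n)$ in each of the first $n$ slots. Let $y_i$ be the sign of the increment of $Y_s-s/2$ in slot $i$. Then spend the remaining precision $B/2$ in the slot labelled by $y=(y_1,\dots,y_n)$. Let $\widehat\Theta$ be the sign of the increment of $Y_s-s/2$ there.

In the frozen model, the variables $y_iK_i$ are i.i.d.\ and independent of the signal. Their mean is
\[
2\Phi\big(\sqrt{B/(8n)}\big)-1\sim\sqrt{B/(4\pi n)}.
\]
By the central limit theorem for triangular arrays, $\E f_y(K)\to2\Phi(\sqrt{B/(4\pi)})-1$ as $n\to\infty$. Given the signal and $y$, the mean of $\widehat\Theta$ is $\Theta f_y(K)\big(2\Phi(\sqrt{B/8})-1\big)$.

Finally, $X(0)$ and $X(T)$ are jointly Gaussian with correlation $e^{-T}$, so $\E[\Theta\sign X(T)]=\frac2\pi\arcsin(e^{-T})$. Multiplying these three factors shows that
\[
\E\big[\widehat\Theta\sign X(T)\big]\to\rho(B,T)\qquad(n\to\infty)
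\]
in the frozen model. The value in the true model differs by at most $2\beta$. In Step 3 we may therefore also choose $n$ so large, and $\delta$ so small, that this correlation is at least $\rho/\sqrt2$. Since $\sign X(T)$ has mean zero, Pinsker's inequality gives
\[
I(X(T);Y)\ge I(\sign X(T);\widehat\Theta)\ge\tfrac12\big(\rho/\sqrt2\big)^2=\rho^2/4.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For bounded scalar sensors, the cost of fixing a schedule in advance depends on what is to be learned. For a parameter or a path, the worst-case loss is a factor of order $1+B$, and it is exactly $G(B)$ when $B\le1/25$. For the current state of a moving signal the worst-case loss is unbounded, because learning about a quantity that will be forgotten can unlock later readings. Several questions remain:
\begin{itemize}
\item Does $\Iad\le G(B)\Ifix$ hold for all problems? By Theorem \ref{thm:upper}(c), a counterexample would need $B>1/25$ and $\Ifix<1/2$.
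\item The sensor in Theorem \ref{thm:moving} is discontinuous and varies rapidly in space and time. It would be useful to bound the ratio in terms of the regularity of the sensor.
\item We have treated only scalar observations and the Kullback--Leibler utility. Vector observations and the posterior variance are natural next cases.
\end{itemize}

\appendix
\section{Useful facts about the running maximum}

The following calculation is classical in the pricing of lookback options \cite{GSG79}. We include it for completeness.

\begin{lem}\label{lem:max}
Let $F(r,L)=\P(M_r^*>L)$.
\begin{enumerate}[(a)]
\item For $L>1$ and $b>0$,
\[
\E(M_b^*-L)^+=-\frac12L^2\int_0^b\partial_LF(r,L)\dd r.
\]
\item For $s>0$,
\[
w'(s)=\frac12\Phi\Big(\frac{\sqrt s}2\Big)+\frac1{\sqrt s}\,\varphi\Big(\frac{\sqrt s}2\Big),\qquad
w(s)=\Big(2+\frac s2\Big)\Phi\Big(\frac{\sqrt s}2\Big)+\sqrt s\,\varphi\Big(\frac{\sqrt s}2\Big).
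\]
In particular, $1+s/2\le w(s)\le2+s/2$ and $w(s)\le1+\sqrt{2s/\pi}+s/2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $z=\log L>0$, the reflection principle for Brownian motion with drift gives
\[
F(r,L)=\Phi\Big(\frac{-z-r/2}{\sqrt r}\Big)+e^{-z}\,\Phi\Big(\frac{-z+r/2}{\sqrt r}\Big).
\]
This function satisfies
\[
\partial_rF=\tfrac12(\partial_z^2F+\partial_zF)=\tfrac12\partial_L(L^2\partial_LF),
\]
and it vanishes as $r\downarrow0$. Integrate the equation over $(0,b)\times(L,\infty)$. The boundary term at infinity vanishes by Gaussian decay, and $\int_L^\infty F(b,L')\dd L'=\E(M_b^*-L)^+$. This proves (a).

Letting $L\downarrow1$ gives $w(b)-1=-\frac12\int_0^b\partial_LF(r,1+)\dd r$, which is the formula for $w'$. The formula for $w$ follows by differentiating it and using $w(0)=1$.

The inequality $\varphi(z)/z\ge1-\Phi(z)$ shows that $w'\ge1/2$. So $w(s)-s/2$ increases from $1$ to its limit $2$. The last bound follows from $w'(s)\le1/2+1/\sqrt{2\pi s}$.
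\end{proof}

\end{document}
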